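\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\supp}{\mathop{\mathrm{Supp}}\nolimits}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Gaussian bound for inductive mean values]{A direct proof of the
Gaussian bound for inductive mean values in CAT(0)-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove, by a single induction, a Gaussian tail bound for Sturm's inductive
mean value of bounded i.i.d.\ random variables in a CAT$(0)$-space. It
contains Funano's estimates for $\mathbb{R}$-trees and Hadamard manifolds,
with better constants, and its proof uses no concentration theorem.
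\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper gives a short, self-contained proof of the Gaussian rate in the
weak law of large numbers for CAT$(0)$-spaces. The definitions are recalled in
Section 2.

Let $(Y_i)_{i=1}^{\infty}$ be independent random variables with a common law
$\nu$ of finite second moment on a CAT$(0)$-space $(N,d)$. Their expectation
is the barycenter $b$ of $\nu$. Their \emph{inductive mean value} $S_n$ starts
at $S_1=Y_1$, and at the $n$-th step it moves the fraction $1/n$ of the way
towards $Y_n$. K.-T.~Sturm \cite[Theorem 4.7]{sturm} showed that
\begin{align}\label{sturm}
 \EE\, d(S_n,b)^2\leq \frac{\sigma^2}{n},
 \qquad\text{where } \sigma^2:=\EE\, d(Y_1,b)^2 .
\end{align}
For bounded random variables in $\mathbb{R}$-trees and in Hadamard manifolds,
K.~Funano \cite{funano} complemented this with Gaussian tail estimates. We
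prove them in the following form.

\begin{thm}\label{main}
Let $N$ be a CAT$(0)$-space, and suppose that the support of $\nu$ has
diameter $D\in(0,\infty)$. Then, for all $n\geq 1$ and $r>0$,
\begin{align*}
 \PP\big(d(S_n,b)\geq r\big)\leq 2e^{-\frac{nr^2}{2D^2}}.
\end{align*}
\end{thm}

If $D=0$, then $S_n=b$ almost surely and there is nothing to estimate.
Funano's constants for an $m$-dimensional manifold are
\begin{align*}
 A_m&:=e^{1/(2m)}\Big\{1+\frac{\sqrt{\pi}\,e^{(m+1)/(4m-2)}e^{\pi^2}}{2}\Big\},\\
 \widetilde{A}_m&:=e^{1/(4m)}\big\{1+\sqrt{\pi}\,e^{(m+1)/(4m-2)}\big\}.
\end{align*}
Both exceed $2$. Hence each bound below has a larger prefactor and a slower
decay than that of Theorem \ref{main}, and both of his theorems follow at
once.

\begin{cor}[{\cite[Theorems 1.1 and 1.2]{funano}}]\label{cor}
In the setting of Theorem \ref{main}, if $N$ is an $\mathbb{R}$-tree, then
\begin{align*}
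 \PP\big(d(S_n,b)\geq r\big)\leq 4e^{\frac{4}{75}}e^{-\frac{nr^2}{150D^2}},
\end{align*}
and if $N$ is an $m$-dimensional Hadamard manifold, then
\begin{align*}
 \PP\big(d(S_n,b)\geq r\big)\leq
 \min\Big\{A_me^{-\frac{nr^2}{16D^2m}},\
 \widetilde{A}_me^{-\frac{nr^2}{32D^2m}}\Big\}.
\end{align*}
\end{cor}

The proof in \cite{funano} rests on concentration theorems for Lipschitz maps
into trees and manifolds. The simplest earlier proof that we know is due to
V.-E.~Brunel and J.~Serres \cite[Corollary 3.5]{bs1}. It is already
dimension-free and valid in every CAT$(0)$-space, and its scheme is also used
in \cite{bs2} and \cite[Section 5.2]{bbs}. It combines three results, each
proved by its own induction on $n$:
\begin{enumerate}
 \item Sturm's inequality (\ref{sturm});
 \item the $(1/n)$-Lipschitz dependence of $S_n$ on each $Y_i$
 \cite[Lemma 3.1]{funano}, which comes from the convexity of the distance
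 between two geodesics;
 \item the bounded differences inequality, which concentrates $d(S_n,b)$
 around its mean.
\end{enumerate}
To reach Corollary \ref{cor}, one then absorbs that mean into the constants.

We use none of these three results. We run the induction behind (\ref{sturm})
with the hyperbolic cosine in place of the square, and it yields the tail
bound directly. The only extra fact needed in the inductive step is that
$\cosh\sqrt{u}$ is increasing and convex in $u$.

The individual devices are not new. The two geometric inequalities in Section
2, and the idea of applying them at each step, are those of Sturm's proof.
Bounding a convex function by its chord is W.~Hoeffding's argument
\cite{hoeffding}. The use of $\cosh$ is taken from I.~Pinelis's work on
martingales in $2$-smooth Banach spaces, and for Hilbert spaces Theorem
\ref{main} is a case of \cite[Theorem 3.5]{pinelis} (see \cite{ks} for earlier
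dimension-free bounds). Our contribution is the observation that Sturm's two
inequalities can replace the linear structure and the martingale property in
such an argument.

\section{Preliminaries}

Everything in this section is standard (see \cite{sturm}). We include the
proofs of the two inequalities that we need.

\subsection{Geodesics in CAT(0)-spaces}

Geodesics are minimizing and are parametrized by $[0,1]$ with constant speed.
A \emph{CAT$(0)$-space} is a complete geodesic space $(N,d)$ in which
\begin{align}\label{cat}
 d(z,\gamma(t))^2\leq (1-t)\,d(z,x)^2+t\,d(z,y)^2-t(1-t)\,d(x,y)^2
\end{align}
for all points $x,y,z$, all geodesics $\gamma$ from $x$ to $y$, and all
$t\in[0,1]$. This class includes Hadamard manifolds and $\mathbb{R}$-trees
(which, as in \cite{funano}, are complete by definition). It is equivalent to
require (\ref{cat}) only for $t=1/2$. Indeed, that case makes the continuous
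function $t\mapsto d(z,\gamma(t))^2-t^2d(x,y)^2$ midpoint convex, hence
convex, which gives (\ref{cat}).

If $z=\eta(t)$ for a geodesic $\eta$ from $x'$ to $y'$, the right-hand side of
(\ref{cat}) vanishes at $(x,y)=(x',y')$. So the geodesic $\gamma_{x,y}$ from
$x$ to $y$ is unique, and $\gamma_{x,y}(t)$ is continuous in $(x,y)$.

\begin{dfn}[{\cite[Definition 4.6]{sturm}}]
The \emph{inductive mean values} of $Y_1,Y_2,\dots$ are $S_1:=Y_1$ and
$S_{n+1}:=\gamma_{S_n,Y_{n+1}}\big(\frac{1}{n+1}\big)$.
\end{dfn}

As usual, the law $\nu$ is understood to be carried by its support
$\supp\nu$, a separable set. Thus $S_n$, being a continuous function of
$(Y_1,\dots,Y_n)$, is a random variable independent of $Y_{n+1}$.

\subsection{Barycenters}

The \emph{barycenter} $b$ of a probability measure $\nu$ with finite second
moment is the point at which $F(x):=\int_N d(x,y)^2\,d\nu(y)$ attains its
minimum. Such a point exists and is unique \cite[Proposition 4.3]{sturm}. We
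write $|x|:=d(x,b)$.

\begin{lem}[{Variance inequality, \cite[Proposition 4.4]{sturm}}]\label{var}
For every $x\in N$,
\begin{align*}
 \int_N\big(|x|^2+|y|^2-d(x,y)^2\big)\,d\nu(y)\leq 0 .
\end{align*}
In particular, if $\supp\nu$ has diameter $D$, then $|x|\leq D$ for all
$x\in\supp\nu$.
\end{lem}

\begin{proof}
Integrating (\ref{cat}) in $z$ gives, for $0<t\leq 1$,
\begin{align*}
 F(b)\leq F(\gamma_{b,x}(t))\leq (1-t)F(b)+tF(x)-t(1-t)|x|^2 .
\end{align*}
Thus $(1-t)|x|^2+F(b)\leq F(x)$, and we let $t\to0$. For $x\in\supp\nu$ we get
$|x|^2\leq F(x)\leq D^2$.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
After rescaling the metric and $r$, we may assume that $D=1$. Then $|y|\leq1$
on $\supp\nu$ by Lemma \ref{var}. We show by induction on $n$ that, for every
$\lambda>0$,
\begin{align}\label{mgf}
 \EE\cosh(\lambda n|S_n|)\leq(\cosh\lambda)^n .
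\end{align}
For $n=1$ this holds because $|Y_1|\leq 1$ almost surely.

For the inductive step, fix $x\in N$ and put $a:=n|x|$. For $y\in\supp\nu$,
define $\theta=\theta(y)$ by
\begin{align*}
 |x|^2+|y|^2-d(x,y)^2=2|x|\,\theta .
\end{align*}
(If $x=b$, both sides vanish and we take $\theta=0$.) The triangle inequality
gives $|\theta|\leq|y|\leq1$, and Lemma \ref{var} gives
$\int\theta\,d\nu\leq0$. By (\ref{cat}) with $z=b$, the point
$w:=\gamma_{x,y}\big(\frac{1}{n+1}\big)$ satisfies
\begin{align*}
 (n+1)^2|w|^2&\leq n(n+1)|x|^2+(n+1)|y|^2-n\,d(x,y)^2\\
 &=a^2+2a\theta+|y|^2\\
 &\leq a^2+2a\theta+1
 =\frac{1+\theta}{2}(a+1)^2+\frac{1-\theta}{2}(a-1)^2 .
\end{align*}
The function
$u\mapsto\cosh(\lambda\sqrt{u})=\sum_{k\geq0}\lambda^{2k}u^k/(2k)!$ is
increasing and convex on $[0,\infty)$. Therefore
\begin{align*}
 \cosh\big(\lambda(n+1)|w|\big)
 &\leq\frac{1+\theta}{2}\cosh(\lambda a+\lambda)
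   +\frac{1-\theta}{2}\cosh(\lambda a-\lambda)\\
 &=\cosh(\lambda a)\cosh\lambda+\theta\sinh(\lambda a)\sinh\lambda .
\end{align*}
The last term has nonpositive integral with respect to $d\nu(y)$. Since $S_n$
and $Y_{n+1}$ are independent, integrating first over $y=Y_{n+1}$ and then
over $x=S_n$ gives
\begin{align*}
 \EE\cosh\big(\lambda(n+1)|S_{n+1}|\big)
 \leq\cosh\lambda\cdot\EE\cosh(\lambda n|S_n|).
\end{align*}
This proves (\ref{mgf}).

Now take $\lambda=r$. By Markov's inequality and the elementary bounds
$\frac12e^{s}\leq\cosh s\leq e^{s^2/2}$,
\[
 \PP(|S_n|\geq r)\leq\frac{(\cosh r)^n}{\cosh(nr^2)}
 \leq 2e^{nr^2/2-nr^2}=2e^{-nr^2/2}. \qedhere
\]
\end{proof}

\begin{rem}
(1) The diameter was used only through the bound $|y|\leq D$ on $\supp\nu$. So
Theorem \ref{main} remains true with $D$ replaced by
$\sup_{y\in\supp\nu}d(y,b)$. With this radius normalized to $1$, the estimate
(\ref{mgf}) is sharp, since it is an equality for the uniform measure on
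$\{-1,1\}\subset\mathbb{R}$.

(2) Theorem \ref{main} does not supersede the estimates of \cite{bs1,bs2}.
These separate the contribution of $\sigma$ from that of $D$, and they also
cover empirical barycenters, which we do not consider.
\end{rem}

\end{document}
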